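\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ker}{\operatorname{Ker}}
\newcommand{\Gab}{\mathrm{Gab}}
\newcommand{\BinDec}{\mathsf{BinDec}}
\newcommand{\HomMQ}{\mathsf{HomMQ}}
\newcommand{\TSM}{\mathsf{TSM}}
\newcommand{\MDV}{\mathsf{MDV}}
\newcommand{\Sol}{\mathcal{S}}

\begin{document}

\title{Maximum-Likelihood Decoding of Gabidulin Codes Is NP-Hard over $\F_q$ and Undecidable over $\F_q(t)$, Even for Binomial Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decoding binomial words in Gabidulin codes}
\institute{}
\maketitle

\begin{abstract}
Let $q$ be a fixed prime power. Gaborit proved that decoding Gabidulin codes of dimension one at radius $n-2$ is NP-complete, by writing a formula into the code. We show that the code can be chosen in advance and that the received word can be the binomial $X^{q^k}+\kappa X^{q^{m-1}}$, with the whole instance in $\kappa\in\F_{q^m}$. For every fixed dimension $k\ge1$ we construct a sequence of codes for which decoding this word at radius $n-k-1$ is NP-complete. Hence deciding whether a twisted Gabidulin code is MRD is coNP-complete. For any dimensions $1\le k(n)\le n-3$, there are non-explicit codes with $m\le10n^2$ for which the problem has no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The construction works over every base field with cyclic extensions of all degrees. Over $\F_q(t)$ it gives, for all large $n$ and all $1\le k\le n-3$, a single code whose decoding problem is undecidable. Over $\Q$ it gives a sequence of codes whose decoding problem is equivalent to Hilbert's tenth problem over $\Q$. The number of terms and the range of $k$ are optimal: for a fixed code, monomial words are decoded by table lookup, and every code with $k\ge n-2$ is easy to decode.
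\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Context and motivation}

A Gabidulin code of length $n$ and dimension $k$ \cite{Del78,Gab85} corrects $\lfloor(n-k)/2\rfloor$ rank errors in polynomial time, and interpolation finds a codeword within distance $n-k$ of any word. Gaborit \cite{Gab26} recently showed that, for $k=1$, deciding whether distance $n-k-1$ can be reached is NP-complete. We ask how far this extends: to which dimensions, to how simple a received word, and to what degree of hardness when the base field is infinite.

In the Hamming metric, the first hardness results were later sharpened in two ways. Bruck and Naor \cite{BN90} showed that decoding stays hard when the code is known in advance and may be preprocessed without limit, and Guruswami and Vardy \cite{GV05} obtained this for Reed--Solomon codes. Cheng and Murray \cite{CM07} showed that, for Reed--Solomon codes of growing dimension, received words of degree $k+1$ already encode subset sum.

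In the rank metric, Buss, Frandsen and Shallit \cite{BFS99} encoded polynomial equations into MinRank, over finite and infinite rings. For general $\F_{q^m}$-linear codes, decoding was proved hard by Gaborit and Z\'emor \cite{GZ16} under randomized reductions, by Gaborit \cite{Gab26} under deterministic ones, and by Gandikota, Jha and Venkitesh \cite{GJV26} at every rate. For Gabidulin codes the closest work is \cite{Gab26}. Its reduction builds a new code for each formula, so it gives no lower bound for a decoder designed for a known code. It also leaves open the radius $n-k-1$ for $k\ge2$.

The words we use come from the theory of maximum rank distance (MRD) codes. For $k=1$ they are the binomials of Lunardon and Polverino \cite{LP01}. In general, adjoining one to a Gabidulin code gives a twisted Gabidulin code of Sheekey \cite{She16}, which is MRD under a simple norm condition on the twist. Our results show that, for arbitrary evaluation points, there is no necessary and sufficient condition testable in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Gabidulin codes are also defined over cyclic extensions of infinite fields, where decoding up to half the minimum distance works as usual \cite{ALR18}. We know of no earlier lower bound for decoding them there.

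\subsection{The idea of the method}

The argument has three parts.

\emph{First, a binomial word prescribes a determinant.} Let $\sigma$ generate the Galois group and let $G$ be the span of the evaluation points. Decoding $\sigma^k+\kappa\sigma^{-1}$ at radius $n-k-1$ amounts to finding $k+1$ elements of $G$ whose Moore determinant has a given value $M$. We call this problem $\MDV_{k+1}$. For $k=1$ the equation is $a\,\sigma b-b\,\sigma a=M$.

\emph{Second, one determinant can hold a whole quadratic system.} With $z=b/a$ and $c=1/a$, the equation becomes $\sigma z-z=M\,c\,\sigma c$. We choose $G$ so that $a$ must lie in a subfield $E$ and $b$ in the $E$-span of a chain $w,\sigma w,\sigma^2w,\dots$ Along this chain the equation telescopes. What remains is a linear condition on $c\,\sigma c$, and $M$ can make it any linear condition we like. This is Gaborit's problem Twisted Square Membership ($\TSM$), with its target subspace moved from the code into $M$.

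\emph{Third, duality changes the dimension.} Adding sufficiently generic vectors to $G$ creates no solution. Doing so on the dual side increases the order of the determinant, and hence $k$.

Starting from homogeneous quadratic systems, we obtain the chain
\[
\HomMQ\longrightarrow\TSM\longrightarrow\MDV_2\longrightarrow\MDV_{k+1}.
\]
The first arrow adapts a step of \cite{Gab26} to other base fields. The other two are the new steps.

\subsection{Contributions and organization}

Theorem~\ref{thm:finite} treats finite fields. For each fixed $k$ it gives NP-completeness at radius $n-k-1$, which answers the question on higher dimensions in \cite{Gab26}, and it does so with predetermined codes and binomial words. For arbitrary $1\le k\le n-3$ it gives hardness against circuits, assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. The price is a larger extension degree: for $k=1$ we have $m=O(n^{3/2})$, against $m\approx3n$ in \cite{Gab26}.

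Theorem~\ref{thm:infinite} treats infinite fields. Over $\F_q(t)$ there is one code of finite length for which no algorithm finds nearest codewords. Both theorems follow from Theorem~\ref{thm:univ}, which realizes the solution set of any homogeneous quadratic system as a decoding list. Proposition~\ref{prop:limits} shows that neither the number of terms nor the range of $k$ can be improved.

\emph{Organization.} Section~\ref{sec:prelim} fixes notation and translates decoding into determinants. Section~\ref{sec:overview} states the theorems. Sections~\ref{sec:tsm}--\ref{sec:dim} construct the codes, Section~\ref{sec:cons} deduces the lower bounds, and Section~\ref{sec:disc} lists what remains open.

\section{Background and preliminaries}\label{sec:prelim}

We first recall Gabidulin codes over a general base field and the two problems we start from. We then introduce the determinant problem through which the reduction passes.

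\subsection{Background: known problems}

The base field $F$ is assumed to have a cyclic extension of every degree. This holds for $\F_q$, for $\F_q(t)$ (extend the constants) and for $\Q$ (take subfields of cyclotomic fields). Let $K/F$ be cyclic of degree $m$, with generator $\sigma$. If $F=\F_q$, then $\sigma$ is always $x\mapsto x^q$. If $L/F$ is cyclic of degree prime to $m$, then $KL\cong K\otimes_FL$ is cyclic over $F$. We extend $\sigma$ to a generator of its Galois group and keep the same name.

The rank of a vector of $K^n$ is the dimension over $F$ of the span of its coordinates. Let $g\in K^n$ have rank $n$, and call $G=\langle g_1,\dots,g_n\rangle_F$ its \emph{support}. The Gabidulin code of length $n$ and dimension $k$ is
\[
\Gab(g,k)=\langle g,\sigma g,\dots,\sigma^{k-1}g\rangle_K .
\]
Its minimum rank distance is $n-k+1$, so it is MRD. It can be decoded up to radius $\lfloor(n-k)/2\rfloor$ with polynomially many field operations \cite{Gab85,ALR18}.

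The \emph{Moore determinant} of $x_1,\dots,x_r\in K$ is
\[
\Delta(x_1,\dots,x_r)=\det\bigl(\sigma^{i-1}x_j\bigr)_{1\le i,j\le r}.
\]
It is $F$-multilinear and alternating, and it is non-zero exactly when the $x_j$ are linearly independent over $F$ (see e.g.\ \cite{ALR18}). An $r$-dimensional $F$-subspace $S\subset K$ thus has a determinant $\Delta(S)$, defined up to $F^*$. It also follows that a monic operator $\sigma^r+\sum_{i<r}p_i\sigma^i$, with $p_i\in K$, has a kernel of dimension at most $r$.

\begin{definition}[$\HomMQ$]
Given a tuple $Q$ of quadratic forms in $d$ unknowns over $F$, decide whether its set of common zeros $Z(Q)\subset\mathbb{P}^{d-1}(F)$ is non-empty.
\end{definition}

This problem is NP-complete over every fixed finite field \cite[Section~4]{Gab26}. After discarding dependent forms and adding zero forms, we may assume that $Q$ has exactly $d(d+1)/2$ entries. Such tuples form an $F$-vector space $\mathcal{Q}_d$.

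\begin{definition}[Twisted Square Membership, $\TSM$]
Given a cyclic extension $E/F$ with generator $\sigma$, an $F$-subspace $U\subset E$ and an $F$-linear map $T:E\to E$, decide whether $T(c\,\sigma c)=0$ for some non-zero $c\in U$. The set of lines $Fc$ with this property is denoted by $Z(U,T)$.
\end{definition}

For $F=\F_q$ this is the problem of \cite{Gab26} with $W=\Ker T$, without the congruence condition on $[E:F]$.

\subsection{Preliminaries: binomial words and the MDV pivot problem}

In the following problem the code is a parameter and is not part of the input.

\begin{definition}[$\BinDec(C)$]
Let $C=\Gab(g,k)$. Given $\kappa\in K$, decide whether some codeword of $C$ lies within rank distance $n-k-1$ of
\[
y_\kappa=\sigma^kg+\kappa\,\sigma^{-1}g .
\]
The set of these codewords is the \emph{list} of $y_\kappa$.
\end{definition}

Over $\F_q$, the word $y_\kappa$ is the evaluation of $X^{q^k}+\kappa X^{q^{m-1}}$ at $g$. A maximum-likelihood decoder for $C$, that is, an algorithm returning a nearest codeword, solves $\BinDec(C)$.

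\begin{definition}[Moore Determinant Value, $\MDV_r$]
Let $G\subset K$ be an $F$-subspace. Given $M\in K^*$, decide whether the following set is non-empty:
\[
\Sol_r(G,M)=\{S\subset G:\ \dim_FS=r,\ \Delta(S)\in F^*M\}.
\]
\end{definition}

The two problems are linked by the classical formula for the constant coefficient of a subspace polynomial. The same formula underlies the norm conditions of \cite{GQ09,She16}.

\begin{lemma}\label{lem:list}
Let $r=k+1<n$, let $M\in K^*$, and put $\kappa(M)=(-1)^rM/\sigma^{-1}(M)$. The list of $y_{\kappa(M)}$ in $\Gab(g,k)$ is in bijection with $\Sol_r(G,M)$.
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(M)$. For a codeword $f=\sum_{i<k}f_i\,\sigma^ig$ we have $\sigma(y_\kappa-f)=P_f(g)$, where
\[
P_f=\sigma^r-\sum_{i=1}^{r-1}\sigma(f_{i-1})\,\sigma^i+(-1)^r\frac{\sigma M}{M}.
\]
The map $f\mapsto P_f$ is a bijection onto the monic operators of order $r$ with this constant coefficient. The rank of $y_\kappa-f$ is $n-\dim(G\cap\Ker P_f)$. So $f$ is in the list exactly when $\Ker P_f$ is an $r$-dimensional subspace of $G$.

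Let $S$ have basis $x_1,\dots,x_r$, and put $\delta=\Delta(x_1,\dots,x_r)$. Since $\delta\ne0$, exactly one monic operator of order $r$ vanishes on $S$, namely $x\mapsto\Delta(x_1,\dots,x_r,x)/\delta$. Expansion along the last column shows that its constant coefficient is $(-1)^r\sigma(\delta)/\delta$. This equals $(-1)^r\sigma(M)/M$ exactly when $\sigma$ fixes $\delta/M$, that is, when $\delta\in F^*M$.\qed
\end{proof}

\section{Main results and overview of the reduction}\label{sec:overview}

We begin with finite fields. There a single code is a finite object, so hardness refers to a sequence of codes, one for each input size.

\begin{theorem}\label{thm:finite}
Let $F=\F_q$, with $q$ fixed.
\begin{enumerate}
\item[(a)] Fix either a dimension $k\ge1$ or a redundancy $n-k\ge3$. There are Gabidulin codes $C_1,C_2,\dots$ with this dimension or redundancy, with $C_d$ computable in deterministic time polynomial in $d$, such that $\BinDec(C_d)$ on input $(1^d,\kappa)$ is NP-complete.
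\item[(b)] Let $k(n)$ be any function with $1\le k(n)\le n-3$. There are Gabidulin codes, one of each sufficiently large length $n$, of dimension $k(n)$ and with $m\le10n^2$, for which $\BinDec$ has no circuits of size polynomial in $n$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:infinite}
\begin{enumerate}
\item[(a)] Let $F=\F_q(t)$. There is an integer $n_0$ such that, for all $n\ge n_0$ and $1\le k\le n-3$, some Gabidulin code $C$ of length $n$ and dimension $k$, over an extension $K=\F_{q^m}(t)$, has an undecidable problem $\BinDec(C)$.
\item[(b)] Let $F=\Q$ and fix $k\ge1$. There is a computable sequence $(C_d)$ of Gabidulin codes of dimension $k$ such that $\BinDec(C_d)$ on input $(d,\kappa)$ is many-one equivalent to Hilbert's tenth problem over $\Q$.
\end{enumerate}
\end{theorem}

A recent preprint \cite{Ope26} states that Hilbert's tenth problem over $\Q$ is undecidable. Granting that result, the problem in (b) is undecidable too. None of our proofs uses it.

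Both theorems come from codes that simulate all quadratic systems of a given size.

\begin{definition}[universality]\label{def:univ}
A pair $(G,r)$ is \emph{$d$-universal} if there is a nowhere vanishing $F$-affine map $\mathcal{Q}_d\to K$, $Q\mapsto M_Q$, such that $\Sol_r(G,M_Q)$ is in bijection with $Z(Q)$ for every $Q$. The code $\Gab(g,k)$ is $d$-universal if $(G,k+1)$ is.
\end{definition}

By Lemma~\ref{lem:list}, the list of $y_{\kappa(M_Q)}$ in such a code is in bijection with $Z(Q)$.

\begin{theorem}\label{thm:univ}
Let $F$ have a cyclic extension of every degree. Let $d\ge1$, $N=(2d+1)(2d+2)$ and $n_1=N^2+d$.
\begin{enumerate}
\item[(a)] For all $n\ge2n_1$ and $1\le k\le n-3$, there is a $d$-universal Gabidulin code of length $n$ and dimension $k$. If $F$ is finite, one can take $m\le10n^2$.
\item[(b)] For a fixed dimension $k\ge1$ or a fixed redundancy $n-k\ge3$, a $d$-universal code and its map $Q\mapsto M_Q$ can be computed from $d$ when $F=\Q$. When $F$ is a fixed finite field, they can be computed in deterministic time polynomial in $d$.
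\end{enumerate}
\end{theorem}

The proof follows a zero $x$ of $Q$ through three bijections.

\paragraph{From $\HomMQ$ to $\TSM$.} The vector $x$ becomes an element $c$ of a subspace $U$ in a field $E$ of degree $N$. Both $E$ and $U$ depend only on $d$. The system becomes a linear map $T$ (Proposition~\ref{prop:tsm}).

\paragraph{From $\TSM$ to $\MDV_2$.} From $E$ and $U$ we build a support of dimension $n_1$. The map $T$ becomes one field element $M$, and $c$ becomes a plane of determinant $M$ that contains $1/c$ (Proposition~\ref{prop:mdv}).

\paragraph{From $\MDV_2$ to $\MDV_r$.} We dualize the support, add $r-2$ vectors and dualize again. The plane becomes a subspace of dimension $r$, and no other solution appears (Lemmas~\ref{lem:dual} and~\ref{lem:length}).

\section{From $\HomMQ$ to $\TSM$}\label{sec:tsm}

As in \cite[Section~5]{Gab26}, we want every monomial $x_ix_j$ to be a linear function of the twisted square. The exponents used there rely on $\sigma$ being a power map. We use sums of normal elements instead, which work over any base field and will serve again in Section~\ref{sec:mdv}.

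\subsection{Conjugates with independent products}

Let $L/F$ be cyclic of degree $e$, let $\beta$ generate a normal basis, and write $\beta_i=\sigma^i\beta$. The sum $\beta_0+\dots+\beta_{e-1}$ is a non-zero element of $F$. Hence
\begin{equation}\label{eq:basis}
1,\beta_0,\dots,\beta_{e-2}\quad\text{is a basis of $L$ over $F$.}
\end{equation}

\begin{lemma}\label{lem:chain}
Let $E,L,L'$ be cyclic extensions of $F$ of pairwise coprime degrees, with $[L:F]$ and $[L':F]$ at least $\ell+2$. Let $\beta\in L$ and $\beta'\in L'$ generate normal bases, and put $w_i=\sigma^i(\beta+\beta')\in ELL'$.
\begin{enumerate}
\item[(i)] The elements $1,w_0,\dots,w_\ell$ are linearly independent over $E$.
\item[(ii)] If $c_{ij}\in E$ and $\sum_{0\le i\le j\le\ell}c_{ij}w_iw_j\in\langle1,w_0,\dots,w_\ell\rangle_E$, then $c_{ij}=0$ whenever $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The products of the bases \eqref{eq:basis} of $L$ and $L'$ form a basis of $ELL'$ over $E$. In a linear combination of $1,w_0,\dots,w_\ell$, the coordinate on $\beta_i\cdot1$ is the coefficient of $w_i$. This gives (i).

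For (ii), let $i<j$. The coordinate on $\beta_i\beta'_j$ vanishes on $EL+EL'$, which contains $\langle1,w_0,\dots,w_\ell\rangle_E$. Moreover
\[
w_uw_v\equiv\beta_u\beta'_v+\beta_v\beta'_u\pmod{EL+EL'}.
\]
So the coordinate of the given sum on $\beta_i\beta'_j$ is $c_{ij}$, and it is zero.\qed
\end{proof}

The lemma makes no claim about $c_{ii}$, which is why it holds in characteristic two as well.

\subsection{The encoding}

\begin{proposition}\label{prop:tsm}
There are a cyclic extension $E/F$ of degree $N=(2d+1)(2d+2)$, a subspace $U\subset E$ of dimension $d$, and a linear map $Q\mapsto T_Q$ from $\mathcal{Q}_d$ to $\operatorname{End}_F(E)$, such that $Z(Q)$ is in bijection with $Z(U,T_Q)$ for every $Q$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:chain} with $\ell=2d-1$ to extensions of degrees $1$, $2d+1$ and $2d+2$. Call their compositum $E$ and the resulting conjugates $v_0,\dots,v_{2d-1}$. By (i), the map $\phi(x)=\sum_{i=1}^dx_iv_{2i-2}$ is injective on $F^d$. Let $U$ be its image. For $c=\phi(x)$ we have
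\[
c\,\sigma c=\sum_{i,j=1}^dx_ix_j\,v_{2i-2}\,v_{2j-1}.
\]
The $d^2$ pairs $\{2i-2,2j-1\}$ are distinct, and each has two distinct members. By (ii), the corresponding products are linearly independent over $F$. So there are linear forms $\pi_{ij}:E\to F$ with $\pi_{ij}(c\,\sigma c)=x_ix_j$ for all $x$.

Since $d(d+1)/2\le N$, we can choose linearly independent elements $\varepsilon_s\in E$, one for each entry $Q_s=\sum_{i\le j}a^{(s)}_{ij}x_ix_j$ of $Q$. Put
\[
T_Q(z)=\sum_s\varepsilon_s\sum_{i\le j}a^{(s)}_{ij}\pi_{ij}(z).
\]
Then $T_Q(c\,\sigma c)=\sum_sQ_s(x)\,\varepsilon_s$, and $\phi$ induces the required bijection.\qed
\end{proof}

\section{From $\TSM$ to $\MDV_2$}\label{sec:mdv}

\subsection{What has to be shown}

Let $E/F$ be cyclic of degree $N\ge3$, and let $U\subset E$ have dimension $d$. We must construct a support $G$ without knowing $T$. We must then turn each $T\in\operatorname{End}_F(E)$ into an element $M_T$ such that the planes of $G$ with determinant $M_T$ correspond to $Z(U,T)$.

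\subsection{The field $K$ and the support}

The integers $N$, $2N-1$ and $2N+1$ are pairwise coprime, and $2N-1\ge N+2$. Lemma~\ref{lem:chain} with $\ell=N$ therefore gives a cyclic extension $K/F$ of degree $N(4N^2-1)$ containing $E$, and elements $w_0,\dots,w_N$ with $\sigma w_i=w_{i+1}$ for $i<N$. Put
\[
B=\Bigl\{\sum_{i=0}^{N-1}b_iw_i:\ b_0\in\sigma(U),\ \ b_1,\dots,b_{N-1}\in E\Bigr\},\qquad G=E\oplus B .
\]
By Lemma~\ref{lem:chain}(i) the sum is direct, and $\dim_FG=N+d+N(N-1)=N^2+d$.

\subsection{The target value}

The automorphisms $\sigma^{-1},\dots,\sigma^{-N}$ of $E$ form a basis of $\operatorname{End}_F(E)$ over $E$. Expanding $T+\mathrm{id}$ in this basis, we find unique $\mu_1,\dots,\mu_N\in E$ such that, with $\mu_0=-1$,
\begin{equation}\label{eq:T}
T(h)=\sum_{i=0}^N\sigma^{-i}(\mu_ih)\qquad\text{for all }h\in E .
\end{equation}
Define
\[
M_T=\sum_{i=0}^N\mu_iw_i .
\]
The map $T\mapsto M_T$ is $F$-affine. Since $\mu_0\ne0$, we have $M_T\notin E$, and in particular $M_T\ne0$.

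\subsection{The shape of solution planes}

The element $M_T$ is linear in the $w_i$, whereas the determinant of a plane of $G$ is in general quadratic in them. This forces a solution plane to split.

\begin{lemma}\label{lem:shape}
Every $S\in\Sol_2(G,M_T)$ has a basis $(a,b)$ with $a\in E^*$, $b\in B$ and $\Delta(a,b)=M_T$.
\end{lemma}

\begin{proof}
Let $x=a+b$ and $x'=a'+b'$ be a basis of $S$, with $a,a'\in E$ and $b,b'\in B$. Since $M_T\notin E$, the elements $b$ and $b'$ are not both zero. Let $j\le N-1$ be the largest index with $(b_j,b'_j)\ne(0,0)$. After exchanging $x$ and $x'$ if necessary, $b'_j\ne0$.

The elements $\Delta(x,x')$, $\Delta(a,a')$, $\Delta(a,b')$ and $\Delta(b,a')$ all lie in $\langle1,w_0,\dots,w_N\rangle_E$. By bilinearity, so does
\[
\Delta(b,b')=\sum_{i=0}^j\sum_{i'=0}^j\bigl(b_i\,\sigma b'_{i'}-b'_i\,\sigma b_{i'}\bigr)\,w_iw_{i'+1}.
\]
For $i\le j$, the product $w_iw_{j+1}$ occurs only in the term indexed by $(i,j)$. Lemma~\ref{lem:chain}(ii) gives
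\[
b_i\,\sigma b'_j=b'_i\,\sigma b_j\qquad(0\le i\le j).
\]
With $\gamma=b_j/b'_j$, this says that $b_i=\sigma(\gamma)\,b'_i$ for all $i\le j$. The case $i=j$ gives $\gamma=\sigma\gamma$. Hence $\gamma\in F$ and $b=\gamma b'$.

Replacing $x$ by $x-\gamma x'$, we may assume that $x=a\in E^*$. After scaling $x'$ by an element of $F^*$,
\[
\Delta(a,a')+\Delta(a,b')=M_T .
\]
The first term lies in $E$, while $\Delta(a,b')$ and $M_T$ lie in $\langle w_0,\dots,w_N\rangle_E$. So $\Delta(a,a')=0$ by Lemma~\ref{lem:chain}(i), and $a'\in Fa$. The pair $(a,b')$ is the required basis.\qed
\end{proof}

\subsection{The telescoping equation}

It remains to find the elements $a$ for which a partner $b$ exists.

\begin{lemma}\label{lem:tele}
Let $a\in E^*$ and $c=1/a$. There is $b\in B$ with $\Delta(a,b)=M_T$ if and only if $c\in U$ and $T(c\,\sigma c)=0$. In that case $b$ is unique.
\end{lemma}

\begin{proof}
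Put $h=c\,\sigma c$. We first solve the equation in the larger space $\langle w_0,\dots,w_{N-1}\rangle_E$. Write $b=az$ with $z=\sum_{i<N}z_iw_i$ and $z_i\in E$. Then $\Delta(a,b)=a\,\sigma(a)\,(\sigma z-z)$, so the equation is $\sigma z-z=hM_T$. By Lemma~\ref{lem:chain}(i) it is equivalent to
\[
\sigma(z_{i-1})-z_i=\mu_ih\qquad(0\le i\le N),
\]
where $z_{-1}=z_N=0$. Applying $\sigma^{-i}$ to the $i$-th equation gives
\begin{equation}\label{eq:tele}
\sigma^{-(i-1)}(z_{i-1})-\sigma^{-i}(z_i)=\sigma^{-i}(\mu_ih)\qquad(0\le i\le N).
\end{equation}
The equations with $i<N$ have a unique solution $z_0,\dots,z_{N-1}$. Given these, the last equation is equivalent to the sum of all equations \eqref{eq:tele}. In that sum the left side cancels, and the right side is $T(h)$ by \eqref{eq:T}. So a solution exists exactly when $T(h)=0$, and it is unique.

Finally, $\mu_0=-1$ gives $z_0=h$, so $b_0=ah=\sigma c$. Therefore the solution lies in $B$ exactly when $c\in U$.\qed
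\end{proof}

\begin{proposition}\label{prop:mdv}
For every $T\in\operatorname{End}_F(E)$, the sets $\Sol_2(G,M_T)$ and $Z(U,T)$ are in bijection.
\end{proposition}

\begin{proof}
A plane $S=\langle a,b\rangle$ as in Lemma~\ref{lem:shape} satisfies $S\cap E=Fa$, so the line $Fa^{-1}$ depends only on $S$. By Lemma~\ref{lem:tele} this line belongs to $Z(U,T)$, and every element of $Z(U,T)$ arises in this way. Suppose two planes give the same line. Replacing one basis $(a,b)$ by $(\gamma a,\gamma^{-1}b)$ with $\gamma\in F^*$, we may assume that they have the same $a$. By uniqueness they then have the same $b$.\qed
\end{proof}

\section{From $\MDV_2$ to $\MDV_r$}\label{sec:dim}

We now have a $d$-universal code of dimension one. To raise the dimension, \cite[Section~8]{Gab26} suggests composing with operators of order one, and points out that this may create unwanted solutions. We work with the dual support, where unwanted solutions are easy to exclude.

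\subsection{Duality}

The vector $g^*$ below is the usual parity-check vector of a Gabidulin code \cite{Gab85}. We need its effect on determinants.

\begin{lemma}\label{lem:dual}
Let $G\subset K$ have basis $g=(g_1,\dots,g_n)$. There is a subspace $G^*\subset K$ of dimension $n$, computable by linear algebra, such that for all $0<r<n$ and $M\in K^*$ the set $\Sol_r(G,M)$ is in bijection with $\Sol_{n-r}(G^*,M^*)$, where $M^*=\sigma^{n-r-1}\bigl(M/\Delta(g)\bigr)$.
\end{lemma}

\begin{proof}
Let $A$ be the invertible matrix with rows $\sigma^ig$, $0\le i<n$. Let $g^*\in K^n$ be the unique vector whose dot product with $\sigma^ig$ is $0$ for $0\le i\le n-2$ and $1$ for $i=n-1$. Let $H$ be the matrix with rows $\sigma^{j-n+1}g^*$, $0\le j<n$. The $(i,j)$ entry of $AH^\top$ is
\[
\sigma^{j-n+1}\bigl(\sigma^{i-j+n-1}g\cdot g^*\bigr),
\]
which is $1$ for $i=j$ and $0$ for $i<j$. Hence $A=\Lambda H^{-\top}$ with $\Lambda$ lower unitriangular. In particular $\det H=1/\Delta(g)$, and $g^*$ has rank $n$. Let $G^*$ be its support.

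The leading $r\times r$ minors of $A$ and $H^{-\top}$ are equal. By Jacobi's identity for complementary minors, the latter is the trailing $(n-r)\times(n-r)$ minor of $H$ divided by $\det H$. Thus
\begin{equation}\label{eq:jacobi}
\Delta(g_1,\dots,g_r)=\Delta(g)\;\sigma^{r-n+1}\bigl(\Delta(g^*_{r+1},\dots,g^*_n)\bigr).
\end{equation}

Pair $G$ with $G^*$ over $F$ by declaring $g$ and $g^*$ to be dual bases. Replacing $g$ by $gP$, with $P\in\mathrm{GL}_n(F)$, replaces $g^*$ by $g^*P^{-\top}$. This preserves $G^*$ and the pairing, and multiplies $\Delta(g)$ by $\det P\in F^*$. Any $r$-dimensional $S\subset G$ is spanned by the first $r$ coordinates of some $gP$, and then $S^\perp$ is spanned by the last $n-r$ coordinates of $g^*P^{-\top}$. By \eqref{eq:jacobi}, $S\mapsto S^\perp$ is the required bijection.\qed
\end{proof}

Since $M\mapsto M^*$ is an $F$-linear bijection, $(G^*,n-r)$ is $d$-universal whenever $(G,r)$ is.

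\subsection{Lengthening}

\begin{lemma}\label{lem:length}
Let $G\subset K$ have dimension $n$, let $m=[K:F]$, and let $2\le r\le n<n'$. There are a cyclic extension $K'/F$ containing $K$, of some degree $m'$, and a subspace $G\subset G'\subset K'$ of dimension $n'$, such that every $r$-dimensional $S\subset G'$ with $\Delta(S)\in K$ lies in $G$. Moreover:
\begin{enumerate}
\item[(i)] if $n'=n+1$, there is an explicit choice with $m'=m(m+1)$;
\item[(ii)] if $F$ is finite, there is a choice with $m'\le2m+2n'^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $L/F$ be cyclic of degree $m+1$, let $\beta$ generate a normal basis of $L$, and put $K'=KL$ and $G'=G\oplus F\beta$. Since $r\le m$, the elements $1,\beta_0,\dots,\beta_{r-1}$ are linearly independent over $K$ by \eqref{eq:basis}. A subspace $S\not\subset G$ has a basis $x_1,\dots,x_{r-1},x_r+\beta$ with all $x_i\in G$. Its determinant is a $K$-linear combination of $1,\beta_0,\dots,\beta_{r-1}$, in which $\beta_{r-1}$ has coefficient $\Delta(x_1,\dots,x_{r-1})\ne0$. So $\Delta(S)\notin K$. Repeating this step proves the first assertion for every $n'$.

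For (ii), let $F=\F_q$ and $e=n'-n$. Let $m'$ be the least multiple of $m$ with $m'\ge m+2n'^2$. Choose $z_1,\dots,z_e$ independently and uniformly in $K'=\F_{q^{m'}}$. Let $G'$ be the image of
\[
V=G\oplus\langle Z_1,\dots,Z_e\rangle_{\F_q}\subset K[Z_1,\dots,Z_e]
\]
under evaluation at $z$. Each non-zero element of $V$ vanishes at $z$ with probability at most $q^{-m'}$. So evaluation fails to be injective on $V$ with probability at most $q^{n'-m'}$.

Let $X_1,\dots,X_r$ be a basis of a subspace of $V$ not contained in $G$. Moore's product formula \cite{Moo96} states that
\[
\det\bigl(X_j^{q^{i-1}}\bigr)_{i,j}=\prod_{j=1}^r\ \prod_{c_1,\dots,c_{j-1}\in\F_q}\bigl(X_j+c_{j-1}X_{j-1}+\dots+c_1X_1\bigr).
\]
Every factor is a non-zero polynomial in the $Z_i$, and at least one is non-constant. The product is therefore non-constant, of degree less than $q^r$. By the Schwartz--Zippel lemma, its value at $z$ lies in $K$ with probability at most $q^{m+r-m'}$. There are at most $q^{rn'}$ subspaces, and $r(n'+1)<n'^2$. The total probability of failure is thus at most
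\[
q^{n'-m'}+q^{r(n'+1)+m-m'}\le2q^{-n'^2}<1 ,
\]
so a suitable $z$ exists.\qed
\end{proof}

In particular $\Sol_r(G',M)=\Sol_r(G,M)$ for all $M\in K^*$, so lengthening preserves $d$-universality.

\subsection{Proof of Theorem~\ref{thm:univ}}

\begin{proof}
Call $(\dim G,r)$ the \emph{type} of a pair $(G,r)$. Propositions~\ref{prop:tsm} and~\ref{prop:mdv} give a $d$-universal pair of type $(n_1,2)$, in an extension of degree $m_1=N(4N^2-1)$. For any $r\ge2$, we dualize, lengthen by $r-2$ vectors and dualize again. This gives $d$-universal pairs of types
\begin{equation}\label{eq:types}
(n_1,2)\to(n_1,\,n_1-2)\to(n_1+r-2,\,n_1-2)\to(n_1+r-2,\,r).
\end{equation}

\emph{Part (a).} We need the type $(n,r)$ with $r=k+1$, so that $2\le r\le n-2$. By Lemma~\ref{lem:dual} we may assume $r\le n/2$. Then $n\ge n_1+r$, and one more lengthening turns the last pair of \eqref{eq:types} into a pair of type $(n,r)$. If $F$ is finite, we use Lemma~\ref{lem:length}(ii) for both lengthenings. Since $m_1\le4n_1^2\le n^2$, the degree is at most $4n^2$ after the first and at most $10n^2$ after the second.

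\emph{Part (b).} The last pair of \eqref{eq:types} gives a code of dimension $r-1$, and the pair before it gives a code of redundancy $r+1$. So it suffices to carry out \eqref{eq:types} for a fixed $r\ge2$. We apply Lemma~\ref{lem:length}(i) $r-2$ times. The final degree is at most $(m_1+1)^{2^{r-2}}$, which is polynomial in $d$.

Apart from field arithmetic and linear algebra, the construction only needs cyclic extensions of prescribed degrees and normal bases for them. Over a fixed finite field, both are found in deterministic polynomial time \cite{Sho90,Len91}. Over $\Q$, a cyclic extension of degree $e$ is found inside the $p$-th cyclotomic field for a prime $p\equiv1\pmod e$, and a normal element is found by enumeration.\qed
\end{proof}

\begin{table}[ht]
\centering
\caption{The $d$-universal codes over a fixed finite field, with $n_1=\Theta(d^4)$.}
\begin{tabular}{@{}l@{\qquad}l@{\qquad}l@{\qquad}l@{}}
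\toprule
Dimension & Length & Extension degree & Construction\\
\midrule
$k=1$ & $n_1$ & $O(d^6)$ & deterministic\\
$k\ge2$ fixed & $n_1+k-1$ & $d^{O(1)}$ & deterministic\\
$n-k=\rho\ge3$ fixed & $n_1+\rho-3$ & $d^{O(1)}$ & deterministic\\
any $1\le k\le n-3$ & any $n\ge2n_1$ & $\le10n^2$ & probabilistic\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences}\label{sec:cons}

\subsection{Complexity consequences}

\begin{proof}[of Theorem~\ref{thm:finite}]
For (a), let $C_d$ be the code of Theorem~\ref{thm:univ}(b). A codeword in the list is a certificate, so the problem is in NP. By Lemma~\ref{lem:list}, the map $Q\mapsto(1^d,\kappa(M_Q))$ is a deterministic polynomial reduction from $\HomMQ$.

For (b), given $n$, let $d$ be the largest integer with $2n_1(d)\le n$, and take the code of Theorem~\ref{thm:univ}(a). Suppose these codes have polynomial-size circuits for $\BinDec$. For systems in $d$ unknowns, use the length $n=2n_1(d)$. The affine map $Q\mapsto M_Q$ has a description of polynomial size, which can be wired into a circuit, and $\kappa(M)$ is computed from $M$ by field arithmetic. This gives polynomial-size circuits for $\HomMQ$, and hence for all of NP.\qed
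\end{proof}

For $\eta\in\F_{q^m}^*$ and $2\le r<n$, the $\F_{q^m}$-linear \emph{twisted Gabidulin code} of dimension $r$ \cite{She16} with evaluation vector $g$ is
\[
\mathcal{H}(g,r,\eta)=\langle\,g+\eta\,\sigma^rg,\ \sigma g,\ \dots,\ \sigma^{r-1}g\,\rangle_{\F_{q^m}} .
\]

\begin{corollary}
For every fixed $q$ and every fixed $r\ge2$, deciding whether $\mathcal{H}(g,r,\eta)$ is MRD is coNP-complete. This holds even when $g$ is taken from a fixed sequence with at most one vector of each length.
\end{corollary}

\begin{proof}
A non-zero codeword of rank at most $n-r$ certifies that the code is not MRD. For hardness, take the codes $C_d=\Gab(g,k)$ above with $k=r-1$. For $\kappa\ne0$ and $\eta=1/\sigma(\kappa)$, the code $\mathcal{H}(g,r,\eta)$ is the image under $\sigma$ of $C_d+\F_{q^m}y_\kappa$. Non-zero words of $C_d$ have rank greater than $n-r$. Every word outside $C_d$ is a non-zero multiple of some $y_\kappa-f$ with $f\in C_d$. So the code is MRD exactly when the list of $y_\kappa$ is empty. Since $\kappa(M_Q)\ne0$, the reduction above applies.\qed
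\end{proof}

\subsection{Undecidability}

Hilbert's tenth problem concerns affine equations, while universality concerns projective ones. We must therefore homogenize without creating solutions at infinity. Over $\Q$ this is a known argument, attributed to R.~M.~Robinson, that uses a Pell equation and sums of squares (see \cite[Chapter~7]{Mat93}). The variant below also covers function fields. It uses traces of quaternions, as in \cite{Poo09}.

We need one fact on a quaternion algebra $D$ over a global field $F$: a separable quadratic field extension of $F$ embeds in $D$ if and only if no place ramified in $D$ splits in it \cite[Section~14.6]{Voi21}.

\begin{lemma}\label{lem:proj}
Let $F$ be $\Q$ or $\F_q(t)$. From a system of equations of degree at most two in $s$ unknowns over $F$, one can compute a system $Q$ of quadratic forms in $5s+3$ unknowns such that the first system is solvable in $F$ if and only if $Z(Q)\ne\emptyset$.
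\end{lemma}

\begin{proof}
Fix a quaternion division algebra $D$ over $F$, with reduced trace $\operatorname{Trd}$ and reduced norm $\operatorname{Nrd}$. Let $R$ be the finite non-empty set of places where it ramifies. By weak approximation we can fix two polynomials over $F$:
\begin{itemize}
\item $X^2-\tau X+\nu$, separable and irreducible over $F_v$ for every $v\in R$;
\item $X^2+\alpha X+\gamma$, with two distinct roots in $F_v$ for every $v\in R$, and irreducible at one further place, hence over $F$.
\end{itemize}
The unknowns are $x_0,\dots,x_s,u,u'\in F$ and $z_1,\dots,z_s\in D\cong F^4$. The system $Q$ consists of the given equations, made homogeneous of degree two with $x_0$, together with
\[
u^2+\alpha uu'+\gamma u'^2=x_0^2,\qquad\operatorname{Nrd}(z_i)=\nu u^2,\qquad\bigl(\operatorname{Trd}(z_i)-\tau u-x_i\bigr)^2=0
\]
for $1\le i\le s$.

If $x_0=0$, the first equation gives $u=u'=0$, the second gives $z_i=0$, and the third gives $x_i=0$. A non-zero solution therefore has $x_0\ne0$, and $(x_i/x_0)_i$ solves the given system.

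Conversely, let $x_1,\dots,x_s$ solve the given system. The first equation defines a smooth projective conic with the rational point $(u:u':x_0)=(1:0:1)$. This conic is isomorphic to $\mathbb{P}^1$, so it satisfies weak approximation. For each $v\in R$ it has an $F_v$-point with $x_0=0$ and $u\ne0$, whereas all its $F$-points have $x_0\ne0$. So it has $F$-points with $x_0=1$ and with $|u|_v$ arbitrarily large for all $v\in R$ at once.

Being separable and irreducible is an open condition on monic quadratic polynomials over $F_v$. We can thus choose $u$ so that each polynomial $X^2-(\tau+x_i/u)X+\nu$ is separable and irreducible over every $F_v$, $v\in R$. By the fact recalled above, it has a root $\zeta_i\in D$. Then $\operatorname{Trd}(\zeta_i)=\tau+x_i/u$ and $\operatorname{Nrd}(\zeta_i)=\nu$. Setting $z_i=u\zeta_i$ completes a non-zero solution.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:infinite}]
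For (a), let $p$ be the characteristic. Pheidas \cite{Phe91} for odd $p$, and Videla \cite{Vid94} for $p=2$, proved that the relations $\operatorname{ord}_t(x)\ge0$ and $\exists i\ge0:\,y=x^{p^i}$ are Diophantine over $\F_q(t)$. Thus $\operatorname{ord}_t$ gives a Diophantine interpretation of $\mathbb{N}$ with addition and the relation $\exists i\ge0:\,b=p^ia$. Multiplication is Diophantine in this structure \cite{Phe87}, and every recursively enumerable subset of $\mathbb{N}$ is Diophantine in $(\mathbb{N},+,\times)$ \cite{Mat93}.

Fix a recursively enumerable set $A\subset\mathbb{N}$ that is not decidable. By these results there is one finite polynomial system $P(Y,X)=0$ over $F$ such that $P(t^j,X)=0$ is solvable in $F$ exactly when $j\in A$. After introducing unknowns for products, we may assume that $P$ has degree at most two in $X$. The number $s$ of unknowns does not depend on $j$.

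Put $d=5s+3$ and $n_0=2n_1(d)$. For $n\ge n_0$ and $1\le k\le n-3$, let $C$ be the $d$-universal code of Theorem~\ref{thm:univ}(a), built from constant field extensions. From $j$ we compute $Q$ by Lemma~\ref{lem:proj}, and then $\kappa(M_Q)$. This is a yes-instance of $\BinDec(C)$ exactly when $j\in A$.

For (b), let $C_d$ be the code of Theorem~\ref{thm:univ}(b). A polynomial equation over $\Q$ is equivalent to a system of degree at most two. Lemma~\ref{lem:proj} and universality turn that system into an equivalent instance $(d,\kappa)$. Conversely, the existence of a codeword within distance $n-k-1$ is expressed by the vanishing of minors of order $n-k$, whose entries are affine in the rational coordinates of the codeword. The sum of their squares is a single polynomial equation over $\Q$.\qed
\end{proof}

\subsection{Limits, and comparison with the Hamming metric}

The theorems use words with two terms and dimensions up to $n-3$. Both bounds are exact.

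\begin{proposition}\label{prop:limits}
Let $C=\Gab(g,k)$.
\begin{enumerate}
\item[(i)] A table of $m$ codewords, depending only on $C$, gives a nearest codeword to any monomial word $\lambda\,\sigma^jg$ by one scalar multiplication.
\item[(ii)] If $k\ge n-2$, a nearest codeword to any word can be found with polynomially many field operations.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), store a codeword $f_j$ nearest to $\sigma^jg$ for each $0\le j<m$. Multiplication by $\lambda\ne0$ preserves $C$ and ranks, so $\lambda f_j$ is nearest to $\lambda\,\sigma^jg$.

For (ii), note that $n-k-1\le\lfloor(n-k)/2\rfloor$. The usual decoder thus finds the nearest codeword whenever the distance is less than $n-k$. Otherwise, interpolation on $k$ coordinates gives a nearest codeword.\qed
\end{proof}

For a Reed--Solomon code with non-zero evaluation points, the analogue of $y_\kappa$ is $X^k+\kappa/X$. It lies within distance $n-k-1$ of the code exactly when some $k+1$ evaluation points have product $(-1)^{k+1}\kappa$. Trying all subsets decides this over any computable field, and takes polynomially many operations when $k$ or $n-k$ is fixed. So neither Theorem~\ref{thm:finite}(a) nor Theorem~\ref{thm:infinite}(a) has a Hamming counterpart. In the rank metric the subsets become points of a Grassmannian, and the condition $\Delta(S)\in F^*M$ cuts out a linear section of it. Theorem~\ref{thm:univ} says that these sections can reproduce the solutions of any system of quadrics.

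\section{Discussion and open questions}\label{sec:disc}

Three restrictions remain in the results above.

\paragraph{The extension degree.} Our codes of dimension one have $m=\Theta(n^{3/2})$. Some gap between $m$ and $n$ is needed for these words: over a finite field with $m=n\ge4$ and $k=1$, the answer depends only on the norm of $\kappa$ \cite{LP01,Zan19}. We do not know whether $m=O(n)$ is enough for hardness.

\paragraph{Explicit codes of constant rate.} When both $k$ and $n-k$ grow, the explicit lengthening makes the extension degree too large, and we rely on a random choice. A deterministic polynomial-time version of Lemma~\ref{lem:length}(ii) would extend Theorem~\ref{thm:finite}(a) to every rational rate in $(0,1)$.

\paragraph{A single code over $\Q$.} In Theorem~\ref{thm:infinite}(b) the length is unbounded. Our proof would give one undecidable code over $\Q$ if Hilbert's tenth problem over $\Q$ were undecidable for some fixed degree and number of unknowns. In the statement of \cite{Ope26}, the number of unknowns is part of the input.

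\section{Conclusion}

One coefficient of a binomial word can hold an arbitrary homogeneous quadratic system, in a Gabidulin code that depends only on the number of unknowns. Such codes exist for all large lengths and all dimensions $1\le k\le n-3$. Over a fixed finite field, decoding them at radius $n-k-1$ is NP-complete for each fixed $k$, and for every admissible $k$ it admits no polynomial-size circuits unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Over $\F_q(t)$ it is undecidable for a single code. With one term fewer, or with $k\ge n-2$, a known code is easy to decode.

\end{document}
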